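# Number and Location of Compressor Stations for Transient Friction-Dominated Gas Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many compressor stations a pipeline needs, and where, if the demand varies in time and the pressure has to stay within given bounds. The gas obeys the friction-dominated isothermal model without backflow. It starts from a stationary state and enters at the maximal pressure. The compression ratios can be adjusted freely in time.

For a single pipe with one consumer we show that the minimal number of stations is $\mathcal N+O(\sqrt{\mathcal N}+1)$. Here $\mathcal N$ is the value of a problem for the station density that contains no differential equation. The constant depends only on the ratio of the peak demand to the initial flow. We give an explicit density that attains $\mathcal N$ up to a factor depending only on the pressure bounds, which is below $1.02$ for 40 and 60 bar. It puts the additional stations next to the consumer.

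The estimate carries over to probabilistic constraints if the demand is bounded, and the leading term does so for all log-concave demand processes, including the Wiener process. For these processes the density problem is approximated, within the same factor, by a convex problem with a unique solution at every probability level. Finally, we obtain asymptotic bounds for networks with cycles whose consumers lie at the ends of sufficiently long terminal pipes.

**Keywords:** Gas Networks; Compressor Location; Transient Flow; Line Pack; Probabilistic Constraints; Kinematic Waves

**Subject Classification:** 49J20, 90B15, 90C15.

## 1 Introduction and Motivation

A compressor station is built once and then has to serve a demand that changes from hour to hour. A pipeline can absorb such changes because it stores gas. The usable part of this *line pack* depends on the flow and on the distance between the stations, and it vanishes when a pipe runs at full capacity. Transport capacity and storage therefore have to be designed together.

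Gugat, Schuster and Sokolowski [12] formulated the compressor location problem with pressure bounds and uncertain demand for stationary flow. They proved existence results on graphs, also for the minimal number of stations, and uniqueness for one station on one pipe under Gaussian loads. They tested a stationary solution against a Wiener demand by simulation and left the transient location problem open. Stationary trunkline design is analyzed in [4]. For given locations, transient operation has been optimized numerically (see e.g. [19]). The existence of optimal controls is known [6, 11], as is a turnpike property near steady states [11]. Order preservation for given controls is shown in [14], and probabilistic constraints for gas networks are treated in [1, 18]. We are not aware of a result that determines the number or the locations of the stations for transient flow.

In this paper we solve this problem to leading order in the number of stations. We use the friction-dominated model, whose steady states are those used in [12]. In contrast to [12], the compression ratios may depend on time. The demand $b$ enters the answer only through its largest cumulative excess over a rate $r$,

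$$A_b(r)=\max_{0\le s\le t\le T}\int_s^t\big(b(\tau)-r\big)\,d\tau. \tag{1}$$

Up to a small explicit factor, the rule is the following. For each rate $r$ above the initial flow, the stations should be close enough to carry more than $r$ exactly within the distance

$$\frac{A_b(r)-\frac r2A_b'(r)}{p_{\max}-p_{\min}}$$

of the consumer. Equidistant stations, in contrast, have to be dimensioned for the peak demand along the whole pipe.

Several of our tools come from other fields. The function (1) goes back to Rippl's mass curve for reservoirs [17] and is basic in network calculus [7]. Measuring line pack as the difference of two steady states is engineering practice. Cumulative flows and bounds along paths come from the theory of kinematic waves in traffic [8, 15], and a related limit for supply chains is derived in [3]. We also use McShane's extension formula [13], time discretization as in [2], the gamma averages of the Post–Widder formula [10], and Prékopa's approach to probabilistic constraints [16].

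Section 2 treats a single pipe. We first find the best operation of a given placement, then prove the main estimate (Theorem 4) and derive explicit locations. After that we consider uncertain demand and an example. Section 3 treats networks.

## 2 Transient Compressor Location on a Single Pipe

On a pipe $[0,L]$ and a time interval $[0,T]$ we consider the friction-dominated model (see e.g. [9])

$$p_t+q_x=0,\qquad (p^2)_x=-\phi\,q|q|,$$

with pressure $p$, flow $q$ and friction constant $\phi>0$. Time has been multiplied by the squared speed of sound. For pressure bounds $0<p_{\min}<p_{\max}$ we set

$$\delta=p_{\max}-p_{\min},\qquad \Delta=p_{\max}^2-p_{\min}^2,\qquad \kappa=\frac{p_{\max}+p_{\min}}{\sqrt{2(p_{\max}^2+p_{\min}^2)}}\in\Big(\tfrac1{\sqrt2},1\Big).$$

Let an initial flow $b_0>0$ be given. A *placement* of $n$ stations is a partition $0=x_0<x_1<\dots<x_{n+1}=L$. The *segment* $I_i=(x_{i-1},x_i)$ has length $\ell_i$ and *capacity* $c_i=\sqrt{\Delta/(\phi\ell_i)}$, which is its largest stationary flow. We require $c_i\ge b_0$, that is, $\ell_i\le\ell_0:=\Delta/(\phi b_0^2)$. The initial pressure is

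$$P_0(x)=\sqrt{p_{\max}^2-\phi b_0^2(x-x_{i-1})},\qquad x\in I_i,$$

and we put $M_0(x)=\int_x^LP_0$. A *demand* is a nonnegative function $b\in L^\infty(0,T)$. We extend it by zero and write $B(t)=\int_0^tb$.

An *operation* is a Lipschitz function $M$ on $[0,T]\times[0,L]$, the cumulative flow, with

$$q:=M_t\ge0,\qquad p:=-M_x\in[p_{\min},p_{\max}],\qquad M(t,L)=B(t).$$

Mass is then conserved, also at the stations. The operation is *admissible* if $p$ is continuous on every $[0,T]\times\bar I_i$, satisfies $(p^2)_x=-\phi q^2$ there, and

$$p(0,\cdot)=P_0,\qquad p(t,0)=p_{\max},\qquad u_i(t):=\frac{p^2(t,x_i+)}{p^2(t,x_i-)}\ge1\quad(i=1,\dots,n).$$

A demand is *feasible* for a placement if an admissible operation exists. For a nonempty set $\mathcal B$ of demands, for example a single one, we consider

$$(\text{OPT 1})\qquad\begin{cases}\min\limits_{n,\,x_1,\dots,x_n}& n,\\ \quad\text{s.t.}&\text{every }b\in\mathcal B\text{ is feasible.}\end{cases}$$

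This is a transient version of (OPT 5) in [12]. Throughout, $\bar b=Rb_0$ with $R\ge1$ denotes an upper bound for the demand.

### 2.1 Operation of a Given Placement

We call an operation *relaxed* if $M(0,\cdot)\le M_0$ and, in the sense of distributions on every $(0,T)\times I_i$,

$$p_x+\phi\,\frac{q^2}{2p}\le0. \tag{2}$$

This is equivalent to $(p^2)_x\le-\phi q^2$, since both inequalities say that $p$ is nonincreasing in $x$ with the same bound on its almost everywhere derivative. Admissible operations are relaxed. We extend operations constantly in time outside $[0,T]$.

**Lemma 1.** *Let $M$ be a relaxed operation.*

*(i) For a bounded probability density $w$ on $\mathbb R$, the averages $\bar p=\int wp\,dt$ and $\bar q=\int wq\,dt$ satisfy $(\bar p^2)'\le-\phi\bar q^2$ on every segment.*

*(ii) For all $s<t$, $x\in[0,L]$ and $i$ we have*
$$M(t,x)-M(s,x)\le c_i(t-s)+\delta\max_{z\in\bar I_i}|x-z|.$$

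*Proof of Lemma 1.* Every $M(t,\cdot)$ is convex on the segments, so (2) also holds for the extension. The function $q^2/p$ is convex, and Jensen's inequality gives (i).

For the uniform density on $[s,t]$ we obtain $\phi\int_{I_i}\bar q^2\le\Delta$, so $\bar q(z)\le c_i$ for some $z\in\bar I_i$. Since $M(t,\cdot)-M(s,\cdot)=(t-s)\bar q$ has Lipschitz constant $\delta$, statement (ii) follows. □

The next theorem shows that neither throttling nor knowledge of the future enlarges the set of feasible demands.

**Theorem 2.** *Let a placement and a demand $b\le\bar b$ be given. If a relaxed operation exists, then there is a pointwise greatest one. It is admissible, it satisfies $q\le\bar b$, and at every station and every time*

$$p(t,x_i+)=p_{\max}\quad\text{or}\quad p(t,x_i-)=p_{\min}. \tag{3}$$

*Its restriction to $[0,t]$ depends only on the demand up to time $t$.*

*Proof of Theorem 2.* We use the implicit Euler method and split the proof into three parts.

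*Part I: One time step.* Fix $k>0$ and let $f(z)=\phi(z_+/k)^2$. Given $W\in C([0,L])$ and $\beta\in\mathbb R$, we call a Lipschitz function $V$ a *subsolution* if $p=-V'$ satisfies the pressure bounds, $V(L)\le\beta$, and on every segment

$$(|V'|V')'\ge f(V-W). \tag{4}$$

For example, $-p_{\min}x-C$ is a subsolution for large $C$.

On one segment, (4) with equality and given end values has exactly one solution, the minimizer of $\int|V'|^3+\phi k^{-2}(V-W)_+^3$. It is convex and $C^1$. By uniqueness and the Arzelà–Ascoli theorem, it depends continuously in $C^1$ on the end values. Testing with the positive part of the difference shows that it dominates every function that satisfies (4) and has no larger end values. We also use the following observation.

(O) Let $V\le\tilde V$ be convex on a segment. If they agree at the left end, then $\tilde p\le p$ there. If they agree at the right end, then $\tilde p\ge p$ there.

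For $z\in\mathbb R^{n+2}$, solve the equation on every segment with the values $z_i$ at $x_i$. Let $Z$ be the set of those $z$ that give a subsolution. This means $z_{n+1}\le\beta$ and

$$p(x_{i-1}+)\le p_{\max},\qquad p(x_i-)\ge p_{\min}\qquad(i=1,\dots,n+1).$$

By comparison and (O), $Z$ contains the nodal values of every subsolution, as well as the componentwise maximum of any two of its elements. It is closed and bounded above, so it has a greatest element. This element defines the greatest subsolution $\mathcal T(W,\beta)$, which satisfies (4) with equality.

If (3) failed at $x_i$, we could increase $z_i$ slightly. The two strict inequalities at $x_i$ would persist by continuity, and the inequalities at $x_{i\pm1}$ by (O). Hence (3) holds, and in the same way $p(0+)=p_{\max}$. By its definition, $\mathcal T$ is nondecreasing in both arguments, and $\mathcal T(W+a,\beta+a)=\mathcal T(W,\beta)+a$ for constants $a$.

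*Part II: The scheme.* Let $\Gamma_j$ be a sum of $j$ independent exponential random variables with mean $k$. Put

$$B^j=\mathbb E\,B(\Gamma_j),\qquad V^0=M_0,\qquad V^j=\mathcal T(V^{j-1},B^j).$$

For any relaxed operation $\tilde M$ let $\tilde M^j=\mathbb E\,\tilde M(\Gamma_j,\cdot)$. Integration by parts gives $\tilde M^j-\tilde M^{j-1}=k\,\mathbb E\,\tilde q(\Gamma_j,\cdot)$. By Lemma 1 (i), $\tilde M^j$ is a subsolution for $(\tilde M^{j-1},B^j)$. Induction yields

$$V^j\ge\tilde M^j,\qquad\text{and hence}\qquad V^j(L)=B^j. \tag{5}$$

We claim that

$$0\le V^j-V^{j-1}\le k\bar b. \tag{6}$$

The first inequality holds because $V^{j-1}$ is a subsolution for $(V^{j-1},B^j)$. Since $B^j-B^{j-1}\le k\bar b$, the properties of $\mathcal T$ reduce the second inequality to the case $j=1$.

Suppose that $v=V^1-M_0$ has a maximum larger than $k\bar b$, and let $x^*$ be the largest maximizer. Then $x^*<L$. We have $p(x^*+)\le P_0(x^*+)$, because $v'(x^*)=0$ inside a segment and $P_0=p_{\max}$ at its left end. Just to the right of $x^*$ we have $(p^2)'=-f(v)\le(P_0^2)'$, so $v'=P_0-p\ge0$ there. This contradicts the choice of $x^*$.

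*Part III: The limit $k\to0$.* Let $M_k$ interpolate the $V^j$ linearly at the times $jk$. Set $q_k=\partial_tM_k$ and $\hat p_k=-\partial_xM_k$, and let $p_k=-(V^j)'$ for $(j-1)k<t\le jk$. Then $0\le q_k\le\bar b$ and $(p_k^2)_x=-\phi q_k^2$. So the $(V^j)''$ are uniformly bounded on the segments. By (6) and interpolation, the $\hat p_k$ are uniformly Hölder continuous in time.

Along a subsequence, $M_k\to M$ and $p_k,\hat p_k\to p$ uniformly on every $[0,T]\times\bar I_i$. Moreover, $q_k\to q$ and $\phi q_k^2\to\chi:=-(p^2)_x$ weakly-$*$ in $L^\infty$.

Let $0\le\zeta\in C_c^\infty((0,T)\times I_i)$. From $\partial_xq_k=-\partial_t\hat p_k$ and $p_k^2\,\partial_t\hat p_k\ge\partial_t(\hat p_k^3/3)$ we obtain

$$\iint\zeta\phi q_k^3\le\iint\zeta_xq_kp_k^2+\zeta_t\frac{\hat p_k^3}{3}\ \longrightarrow\ \iint\zeta_xqp^2+\zeta_t\frac{p^3}{3}=\iint\zeta q\chi.$$

For the last identity, mollify $p_t+q_x=0$, multiply by $\zeta$ times the squared mollified pressure, and pass to the limit using $p_x\in L^\infty$. Consequently

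$$\limsup\iint\zeta|q_k-q|^3\le\limsup\iint\zeta(q_k^2-q^2)(q_k-q)\le0,$$

and so $\chi=\phi q^2$.

The initial condition, the inlet condition and (3) pass to the limit, and (3) implies $u_i\ge1$. Since $\mathbb E|\Gamma_j-jk|\le k\sqrt j$, (5) gives $M(t,L)=B(t)$ and $M\ge\tilde M$. Thus $M$ is admissible and is the greatest relaxed operation. In particular, the whole family $M_k$ converges.

Finally, let two feasible demands agree up to time $t$. Their data $B^j$ differ by $O(\sqrt k)$ for $jk\le t+k$. By the properties of $\mathcal T$, the same holds for the $V^j$. Hence the limits agree up to time $t$. □

The feasible demands are closed under uniform convergence. Indeed, the greatest operations are equi-Lipschitz, and (2) is preserved in the limit by convexity.

### 2.2 The Minimal Number of Compressor Stations

Let a segment of capacity $c$ carry a stationary flow $r\le c$, and put $\theta=r^2/c^2$. Its mean pressure lies between

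$$g^-(\theta)=\int_0^1\sqrt{p_{\min}^2+\theta\Delta s}\,ds\qquad\text{and}\qquad g^+(\theta)=\int_0^1\sqrt{p_{\max}^2-\theta\Delta s}\,ds.$$

The function $z\mapsto g^-(z^2)$ is increasing and convex, and $z\mapsto g^+(z^2)$ is decreasing and concave. They meet at $\rho_*:=g^\pm(1)$. Hence $F(g^\pm(z^2))=z$, $z\in[0,1]$, defines a concave function $F:[p_{\min},p_{\max}]\to[0,1]$. It plays the role of the fundamental diagram in traffic flow.

The usable line pack per unit length is $g=g^+-g^-$. We set $g(\theta)=0$ for $\theta>1$ and $g_0(\theta)=\delta(1-\theta)_+$.

**Lemma 3.** *We have $\kappa g_0\le g\le g_0$. In particular, $g(1/4)\ge\delta/2$.*

*Proof of Lemma 3.* For $\theta\le1$ we have

$$\theta g(\theta)=\int_0^\theta\frac{\Delta(1-2s)}{\sqrt{p_{\max}^2-\Delta s}+\sqrt{p_{\min}^2+\Delta s}}\,ds.$$

The integrand is odd about $s=1/2$, so the upper limit can be replaced by $\min\{\theta,1-\theta\}$. On this interval $1-2s$ is nonnegative and has integral $\theta(1-\theta)$. The denominator lies between $\Delta/\delta$ and $\Delta/(\kappa\delta)$. □

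A *profile* is a nonincreasing function $c:(0,\infty)\to[b_0,\infty)$. It describes the capacity at distance $y$ from the consumer, so the station density is $\phi c^2/\Delta$. Its cost and its storage at rate $r$ are

$$J(c)=\int_0^Lc(y)^2\,dy,\qquad S_c(r)=\int_0^\infty g\Big(\frac{r^2}{c(y)^2}\Big)dy\in[0,\infty].$$

The part $y>L$ is free of cost and represents the source. We say that $c$ *covers* $b$ if

$$A_b(r)\le S_c(r)\qquad\text{for all }r>0. \tag{7}$$

This is no restriction for $r<\inf c$, where $S_c=\infty$, or for $r\ge\|b\|_\infty$, where $A_b=0$.

**Theorem 4.** *Let $b\le Rb_0$ for all $b\in\mathcal B$. Let $n^*$ be the optimal value of (OPT 1), and let*

$$\mathcal N=\frac\phi\Delta\inf\{J(c)\mid c\text{ covers every }b\in\mathcal B\}.$$

*Then*

$$|n^*-\mathcal N|\le60\big(\sqrt{R^3\mathcal N}+R^3\big). \tag{8}$$

The constant is independent of $L$, $T$, $\phi$ and the pressure bounds, and the demands need no regularity. The proof rests on two lemmas, which convert placements into profiles and back. In both we fix $\varepsilon\in(0,1]$ and average over time windows of length $h=\delta\ell_0/(\varepsilon b_0)$. The average $B^h(t)=\frac1h\int_{t-h}^tB$ satisfies $0\le B-B^h\le\bar bh$.

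By an *insertion of length $\mu$* into a profile we mean that all level sets $\{c>r\}$ with $r<2\bar b$ are lengthened by $\mu$. This inserts a piece of height $2\bar b$. It increases $J$ by at most $4\bar b^2\mu$. By Lemma 3, it increases $S_c(r)$ by at least $\delta\mu/2$ for $r\le\bar b$.

**Lemma 5.** *For every placement of $n$ stations there is a profile $c$ that covers all feasible demands $b\le\bar b$ and satisfies*
$$\frac\phi\Delta J(c)\le(1+\varepsilon)^2(n+1)+\frac{8R^3}\varepsilon.$$

*Proof of Lemma 5.* Let $M$ be an admissible operation for $b$, and let $M^h$ be its average over $[t-h,t]$. The flow $M^h_t$ has Lipschitz constant $\delta/h$ in $x$. On $\bar I_i$ it therefore exceeds its minimum $q_i(t)$ by at most $\varepsilon b_0$.

Let $N$ interpolate $M^h$ linearly between the points $x_i$. On $I_i$ we have $N_t\le q_i+\varepsilon b_0$, and $-N_x=\rho_i(t)$ is the mean pressure. Write $\rho_i^\pm(r)=g^\pm(r^2/c_i^2)$. Lemma 1 (i) and the pressure bounds give

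$$q_i\le c_i,\qquad\rho_i^-(q_i)\le\rho_i\le\rho_i^+(q_i).$$

Fix $s<t$ and $r\ge r_0:=\min_ic_i$, and let $i_0$ be the last index with $c_{i_0}\le r$. For $i>i_0$ put $v_i^\pm=\mp(\rho_i^\pm)'(r)>0$. Concavity of $\rho_i^+$ and convexity of $\rho_i^-$ yield

$$\pm\rho_i+v_i^\pm q_i\le\pm\rho_i^\pm(r)+v_i^\pm r. \tag{9}$$

We join $(s,L)$ to $(t,L)$ by a path. It moves upstream, spending the time $v_i^+$ per unit length in $I_i$, and it returns spending the time $v_i^-$ per unit length. If $t-s$ suffices for the round trip to $x_{i_0}$, the path turns there and spends the remaining time at $x_{i_0}$, where $N_t\le r+\varepsilon b_0$. Otherwise it turns at the point for which the round trip takes exactly $t-s$.

Integrating $dN$ along the path and using (9), we get

$$B^h(t)-B^h(s)\le(r+\varepsilon b_0)(t-s)+\sum_{i>i_0}\ell_i\,g(r^2/c_i^2).$$

Since $r\ge b_0$, it follows that

$$A_b\big((1+\varepsilon)r\big)\le\sum_{i>i_0}\ell_i\,g(r^2/c_i^2)+\bar bh. \tag{10}$$

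Arrange the values $(1+\varepsilon)c_i$, with lengths $\ell_i$, in decreasing order, and continue with $(1+\varepsilon)r_0$. This profile has cost $(1+\varepsilon)^2(n+1)\Delta/\phi$. By (10), it covers $b$ after an insertion of length $2\bar bh/\delta=2R\ell_0/\varepsilon$. The insertion costs at most $8R^3\Delta/(\varepsilon\phi)$. □

**Lemma 6.** *For every profile $c$ of finite cost there is a placement for which all covered demands $b\le\bar b$ are feasible and*
$$n\le(1+\varepsilon)^2\Big(\frac\phi\Delta J(c)+9R^2\Big)+\frac{24R^3}\varepsilon.$$

*Proof of Lemma 6.* We construct a relaxed operation on a slightly longer pipe in four parts.

*Part I: The segments.* We may assume $c\le3\bar b$. Indeed, if $c(L)\ge\bar b$, we replace $c$ by the constant $\bar b$. Otherwise we delete the initial piece $\{c>3\bar b\}$, of length $\mu\le L$, and make an insertion of length $2\mu$. Neither step increases $J$ or loses a covered demand $b\le\bar b$.

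With $c(0)=c(0+)$ and $y_0=0$, define

$$\hat c_j=c(y_{j-1}),\qquad l_j=\frac{\Delta}{\phi(1+\varepsilon)^2\hat c_j^2}\le\ell_0,\qquad y_j=y_{j-1}+l_j.$$

We stop at the first $m$ with $y_m\ge L$. The $j$-th segment, counted upstream, has capacity $(1+\varepsilon)\hat c_j$. Monotonicity gives

$$\sum_{j\le m}l_j\hat c_j^2\le\sum_{j<m}l_j\hat c_{j+1}^2+\ell_0\hat c_1^2\le J(c)+9\bar b^2\ell_0.$$

Hence $m\le(1+\varepsilon)^2(\phi J(c)/\Delta+9R^2)$. Since $c\le\hat c_i$ on $[y_{i-1},\infty)$, every covered demand satisfies

$$A_b(\hat c_j)\le\sum_{i<j}l_i\,g(\hat c_j^2/\hat c_i^2),\qquad j=1,\dots,m. \tag{11}$$

*Part II: Extension of $B$.* Consider the compact convex sets

$$K_j=\{(\rho,q)\mid0\le q\le\hat c_jF(\rho),\ \ \hat c_jF(\rho)\ge b_0\}.$$

They contain $(\rho_*,0)$, and they contain $(g^\pm(r^2/\hat c_j^2),r)$ for $b_0\le r\le\hat c_j$. We consider polygonal paths in the $(t,y)$-plane each of whose legs lies in, and is assigned to, one strip $\mathbb R\times[y_{j-1},y_j]$. A leg in strip $j$ with increment $(dt,dy)$ has the *weight* $\max_{K_j}(q\,dt+\rho\,dy)$.

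Every path from $(s,0)$ to $(t,0)$ has weight at least $B(t)-B(s)$. For $t\le s$ this follows by using $(\rho_*,0)$ on all legs. For $t>s$, let $j$ be the largest strip index that occurs, and put $r=\hat c_j$. In strip $i$ we use $(g^+(r^2/\hat c_i^2),r)$ if $dy>0$, and $(g^-(r^2/\hat c_i^2),r)$ otherwise. Almost every level $y$ is crossed equally often in both directions, and at least once if $y<y_{j-1}$. By (11) the weight is at least $r(t-s)+A_b(r)\ge B(t)-B(s)$.

Define $N(t,y)$ as the infimum, over all $s$ and all paths from $(s,0)$ to $(t,y)$, of $B(s)$ plus the weight. Then $N$ is finite and $N(t,0)=B(t)$. The increment of $N$ along any leg is at most the weight of the leg. Thus $N$ is Lipschitz, and $(N_y,N_t)\in K_j$ almost everywhere in strip $j$.

*Part III: The flows through the stations.* Put $N_j(t)=\frac1h\int_{t-h}^tN(s,y_j)\,ds$ and $\rho_j=(N_j-N_{j-1})/l_j$. The mean of $(N_y,N_t)$ over $[t-h,t]\times[y_{j-1},y_j]$ is a point $(\rho_j,\bar q_j)\in K_j$. As in Lemma 5, the rates $\dot N_{j-1}$ and $\dot N_j$ are nonnegative and at most

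$$\bar q_j+\varepsilon b_0\le(1+\varepsilon)\hat c_jF(\rho_j).$$

So every segment, with capacity $\gamma$ and mean pressure $\rho(t)$, has the following property:

$$\text{the flows at both ends lie in }[0,\gamma F(\rho(t))],\quad\text{and}\quad\gamma F(\rho(t))\ge b_0. \tag{12}$$

At $y=0$ the delivered amount is $B^h$ instead of $B$. We therefore attach $\lceil24R^3/\varepsilon\rceil$ segments of capacity $2\bar b$ downstream. They form a buffer $[-L_b,0]$ with $L_b\ge6\bar bh/\delta$. At its nodes $y$ we prescribe the cumulative flow

$$B^h(t)+\frac{|y|}{L_b}\big(B(t)-B^h(t)\big)+\rho_*y.$$

The flows then lie in $[0,\bar b]$, and the mean pressures lie in $[\rho_*-\delta/6,\rho_*]$. Since

$$\rho_*-g^-(1/4)\ge\int_0^1\frac{3\Delta s}{8p_{\max}}\,ds\ge\frac{3\delta}{16}>\frac\delta6,$$

we have $F\ge1/2$ in the buffer, so (12) holds there too. After adding $\rho_*L_b$ at all nodes, the value at the consumer is $B(t)$.

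*Part IV: The pressure inside the segments.* Let $s\in[0,1]$ be the relative position in a segment in the direction of the flow. Define $P>0$ by

$$P(\rho,s)^2=\begin{cases}p_{\max}^2-\Delta F(\rho)^2s,&\rho\ge\rho_*,\\ p_{\min}^2+\Delta F(\rho)^2(1-s),&\rho\le\rho_*.\end{cases}$$

This function satisfies the pressure bounds, has mean value $\rho$, and is nondecreasing in $\rho$. We extend the nodal values to a function $M$ by $-M_x=P(\rho(t),s)$.

By the monotonicity in $\rho$, every difference $M(t',\cdot)-M(t,\cdot)$ is monotone on each segment, so it lies between its end values. Hence $M$ is Lipschitz, and (12) gives $0\le q\le\gamma F(\rho)$. It follows that

$$(p^2)_x=-\phi\gamma^2F(\rho)^2\le-\phi\max\{q^2,b_0^2\}.$$

We now keep only the part of the pipe within distance $L$ of the consumer. This placement does not depend on $b$ and has at most $m+24R^3/\varepsilon$ stations. The last inequality gives (2) and $p(0,\cdot)\le P_0$. So $M$ is a relaxed operation, and $b$ is feasible by Theorem 2. □

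*Proof of Theorem 4.* Choose $\varepsilon=\min\{1,\sqrt{R^3/\mathcal N}\}$. Then $\varepsilon\mathcal N\le\sqrt{R^3\mathcal N}$ and $R^3/\varepsilon\le\sqrt{R^3\mathcal N}+R^3$. Lemmas 5 and 6 give

$$(1-2\varepsilon)\mathcal N-\frac{8R^3}\varepsilon-1\le n^*\le(1+3\varepsilon)\mathcal N+36R^2+\frac{24R^3}\varepsilon,$$

and (8) follows. □

### 2.3 Explicit Compressor Locations

We say that $c$ *covers $b$ linearly* if (7) holds with $g_0$ in place of $g$. The function $A=\sup_{b\in\mathcal B}A_b$ is convex and nonincreasing, and it vanishes for $r\ge\bar b$. Therefore

$$D_*(r)=\frac1\delta\Big(A(r)-\frac r2A'(r+)\Big),\qquad r\ge b_0,$$

is nonincreasing and right-continuous. The profile $c_*(y)=\min\{r\ge b_0\mid D_*(r)\le y\}$ exceeds $r$ exactly on $(0,D_*(r))$. Its cost is

$$J_*=b_0^2L+\int_{b_0}^{\bar b}2r\min\{L,D_*(r)\}\,dr. \tag{13}$$

**Theorem 7.** *Let the assumptions of Theorem 4 hold.*

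*(i) Among all profiles that cover $\mathcal B$ linearly, $c_*$ has minimal cost. Every minimizer equals $c_*$ almost everywhere on $(0,L)$.*

*(ii) The profile $y\mapsto c_*(\kappa y)$ covers $\mathcal B$ at cost at most $J_*/\kappa$, and*
$$\frac\phi\Delta J_*\le\mathcal N\le\frac\phi\Delta\,\frac{J_*}\kappa.$$

*Proof of Theorem 7.* (i) Let $c$ have finite cost, and let $D(r)$ be the length of $\{c>r\}$. For $r\ge b_0$ we have

$$\int_0^\infty g_0\Big(\frac{r^2}{c(y)^2}\Big)dy=2\delta r^2\int_r^\infty\frac{D(z)}{z^3}\,dz,\qquad A(r)=2\delta r^2\int_r^\infty\frac{D_*(z)}{z^3}\,dz.$$

The first identity is Fubini's theorem, and the second follows by differentiating $A(z)/z^2$. So $c$ covers $\mathcal B$ linearly if and only if $\int_r^\infty(D-D_*)z^{-3}dz\ge0$ for all $r\ge b_0$. In particular, $c_*$ does.

For such a profile $c$ put

$$E=\min\{L,D\}-\min\{L,D_*\},\qquad G(r)=\int_r^\infty E(z)z^{-3}\,dz,$$

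and let $r_1=\inf\{r\ge b_0\mid D(r)\le L\}$. We have $E\ge D-D_*$ on $(r_1,\infty)$ and $E\ge0$ on $[b_0,r_1)$. Hence $G\ge0$ on $[b_0,\infty)$, and

$$J(c)-J_*=\int_{b_0}^\infty2zE(z)\,dz=2b_0^4G(b_0)+\int_{b_0}^\infty8r^3G(r)\,dr\ge0.$$

Equality forces $G=0$, so $E=0$ almost everywhere. This determines $c$ almost everywhere on $(0,L)$.

(ii) By Lemma 3, covering implies linear covering. Conversely, replacing $c(y)$ by $c(\kappa y)$ divides the storage by $\kappa$, so it turns a linear cover into a cover. Its cost is at most $J(c)/\kappa$. □

**Remark 8.** Inequality (10) explains why the stations accumulate downstream: at rate $r$, only the line pack behind the last segment of capacity at most $r$ can be used. For equidistant stations with capacity $c$, Lemma 1 (ii) gives $A_b(c)\le\delta L/(n+1)$. As $\phi\to\infty$, such a placement thus needs at least $(1-o(1))\phi L\|b\|_\infty^2/\Delta$ stations, however short the fixed peak is.

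### 2.4 Uncertain Demand

Let $\xi$ be a random element of $C([0,T])$ and let $b=\max\{\xi,0\}$. For $\alpha\in(0,1)$ we consider

$$(\text{OPT 2})\quad\begin{cases}\min& n,\\ \text{s.t.}&\mathbb P(b\text{ is feasible})\ge\alpha,\end{cases}\qquad(\text{OPT 3})\quad\begin{cases}\min&J(c),\\ \text{s.t.}&\mathbb P(c\text{ covers }b)\ge\alpha.\end{cases}$$

Let (OPT 4) be (OPT 3) with linear covering. All these events are given by closed sets of paths. We denote the three optimal values by $n_\alpha^*$, $J_\alpha$ and $J_\alpha^0$. By Theorem 2, the controls in (OPT 2) need no knowledge of the future demand.

The law of $\xi$ is *log-concave* if

$$\mathbb P(\xi\in C)\ge\mathbb P(\xi\in C_0)^{1-\lambda}\,\mathbb P(\xi\in C_1)^\lambda$$

for all $\lambda\in(0,1)$ and all Borel sets with $C\supseteq(1-\lambda)C_0+\lambda C_1$. Every Gaussian law on $C([0,T])$ is log-concave [5]. This includes the Wiener process used in [12].

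**Theorem 9.** *(i) The problems (OPT 3) and (OPT 4) have solutions, and $J_\alpha^0\le J_\alpha\le J_\alpha^0/\kappa$.*

*(ii) If $b\le Rb_0$ almost surely, then (8) holds for $n_\alpha^*$ with $\mathcal N=\phi J_\alpha/\Delta$.*

*(iii) If the law of $\xi$ is log-concave, then $\Delta n_\alpha^*/\phi\to J_\alpha$ as $\phi\to\infty$.*

The limit $\phi\to\infty$ is equivalent to stretching the pipe and the time scale by the same factor at fixed friction.

*Proof of Theorem 9.* (i) Large constant profiles satisfy the constraint. Consider profiles $c_k$ of bounded cost. We may take them constant on $[L,\infty)$, since this only increases the storage. By Helly's theorem a subsequence converges pointwise to a profile $c$, and $J(c)\le\liminf J(c_k)$.

For $r>c(L)$ we have $S_{c_k}(r)\to S_c(r)$, and for $r<c(L)$ we have $S_c(r)=\infty$. Since $A_b$ is continuous and $S_c$ is nonincreasing, $c$ covers every demand that is covered by infinitely many members of the subsequence. Hence, along the subsequence,

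$$\mathbb P(c\text{ covers }b)\ge\limsup\mathbb P(c_k\text{ covers }b).$$

This proves existence, and it shows that $\alpha\mapsto J_\alpha$ is left-continuous. The same argument applies to $g_0$. The inequalities follow as in Theorem 7 (ii).

(ii) The constructions in Lemmas 5 and 6 do not depend on $b$, so the proof of Theorem 4 applies.

(iii) Take $R$ large and let $\eta=\mathbb P(\|b\|_\infty>Rb_0)$. Lemmas 5 and 6 with $\varepsilon=\phi^{-1/2}$ give

$$J_{\alpha-\eta}\le\liminf\frac{\Delta n_\alpha^*}\phi\le\limsup\frac{\Delta n_\alpha^*}\phi\le J_{\alpha+\eta}.$$

Since $\eta\to0$ as $R\to\infty$, it remains to show that $J_\alpha$ is right-continuous.

Let $c$ be optimal, and let $C$ be the set of paths $\xi$ whose demand is covered by $c$. This set is closed and convex and contains a ball around $0$. So $\lambda\mapsto\mathbb P(\xi\in\lambda C)$ is nondecreasing and log-concave, and it tends to $1$. It is at least $\alpha$ at $\lambda=1$, and therefore larger than $\alpha$ for every $\lambda>1$. The profile $\lambda c(y/\lambda)$ covers the demands from $\lambda C$ and costs at most $\lambda^3J_\alpha$. Letting $\lambda\to1$ completes the proof. □

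**Theorem 10.** *Let the law of $\xi$ be log-concave and let $\alpha\in(0,1)$. Then (OPT 4) is a convex problem in the variable $\nu=c^2$, and its solution is unique almost everywhere on $(0,L)$.*

*Proof of Theorem 10.* We first rewrite the constraint and then argue by contradiction.

*Part I: Convexity.* Let $H_\nu(y)=\int_0^y1/\nu$. For $\tau>0$ put

$$\Lambda(r,y)=r\tau+\delta y-\delta r^2H_\nu(y),\qquad r,y>0.$$

Linear covering means that $B(t)-B(s)\le\inf_r\sup_y\Lambda$ for all $s<t$, where $\tau=t-s$. Every $y$ maximizes $\Lambda(r,\cdot)$ for some $r$, namely for $r=c(y)$. Every $r$ maximizes $\Lambda(\cdot,y)$ for some $y$, namely for the solution of $2\delta rH_\nu(y)=\tau$. These two facts give $\inf_r\sup_y\Lambda=\inf_y\sup_r\Lambda$. Thus linear covering is equivalent to

$$B(t)-B(s)\le\delta y+\frac{(t-s)^2}{4\delta}\,\frac1{H_\nu(y)}\qquad\text{for all }y>0,\ 0\le s<t\le T. \tag{14}$$

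By the Cauchy–Schwarz inequality,

$$\frac1{H_\nu(y)}=\min\Big\{\int_0^y\nu w^2\ \Big|\ \int_0^yw=1\Big\}, \tag{15}$$

and the only minimizer is proportional to $1/\nu$. So $1/H_\nu(y)$ is concave in $\nu$, and the pairs $(\xi,\nu)$ that satisfy (14) form a convex set. By log-concavity, the admissible set of (OPT 4) is convex. The objective function is linear in $\nu$.

*Part II: Uniqueness.* Let $\nu_0$ and $\nu_1$ be solutions, and put

$$\nu=\frac{\nu_0+\nu_1}2,\qquad\psi=\frac12\Big(\frac1{H_{\nu_0}}+\frac1{H_{\nu_1}}\Big).$$

By (15) we have $\psi(y)\le1/H_\nu(y)$, with equality exactly if $\nu_0$ and $\nu_1$ are proportional on $(0,y)$. Let $C$ be the set of paths that satisfy (14) with $\psi$ in place of $1/H_\nu$. Log-concavity gives $\mathbb P(\xi\in C)\ge\alpha$.

Let $y^*$ be the length of $\{y<L\mid\nu(y)>b_0^2\}$. Suppose that $\nu_0$ and $\nu_1$ are not proportional on $(0,y_1)$ for some $y_1<y^*$. Then $\psi<1/H_\nu$ on $[y_1,\infty)$. Put $y_2=y_1+\psi(y_1)T^2/(4\delta^2)$ and choose $\lambda<1$ with $\psi\le\lambda/H_\nu$ on $[y_1,y_2]$. Define

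$$\tilde\nu=\nu\ \text{ on }(0,y_1),\qquad\tilde\nu=\max\{b_0^2,\lambda\nu\}\ \text{ on }[y_1,\infty).$$

Every path in $C$ satisfies (14) for $\tilde\nu$. For $y\le y_2$ this holds because $1/H_{\tilde\nu}\ge\psi$. For $y>y_2$ it holds because the inequality at $y_1$ gives $B(t)-B(s)\le\delta y_2$. So $\tilde\nu$ is admissible and cheaper than the solution $\nu$, which is a contradiction.

Hence $\nu_0$ and $\nu_1$ are proportional on $(0,y^*)$. Both equal $b_0^2$ on $(y^*,L)$, and they have the same cost. Therefore they coincide. □

### 2.5 An Example on a Single Pipe

We take the gas and pipe data of [12]: pressure bounds of 40 and 60 bar, $b_0=180\ \mathrm{kg/(m^2s)}$, and, in SI units, $\phi=3.0179\cdot10^4$ and squared speed of sound $150\,895$. Then $\kappa\approx0.9806$. Let $L=1000$ km, and let the demand rise to $\bar b=270\ \mathrm{kg/(m^2s)}$ for three hours.

If $\tau$ denotes the scaled duration of the peak, then $D_*(r)=\tau(\bar b-r/2)/\delta$ for $b_0\le r<\bar b$. The profile $c_*$ corresponds to a spacing of 9.1 km on the last 110 km. The spacing grows to 20.5 km at 147 km from the consumer and is constant further upstream.

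| Design | Leading term of the number of stations |
|---|---|
| stationary, for $b_0$ only | 48.9 |
| stationary, for the peak $\bar b$ | 110.0 |
| transient (Theorem 7) | between 56.6 and 57.8 |

The table compares leading terms only. The constants in (8) are too large to certify the integer optimum at this size.

## 3 Transient Compressor Location on a Network of Pipes

Consider a finite directed graph, possibly with cycles, with pipe lengths $L_e$ and common $\phi$ and pressure bounds. Gas flows only in the direction of the edges. Inflow nodes have no ingoing edges and have pressure $p_{\max}$. Every consumer is a leaf at the end of a *terminal edge* $e\in\mathcal E_{\rm out}$, with initial flow $b_{0,e}>0$ and demand $b_e$. At all other nodes mass is conserved and the pressure is continuous.

As in [12], stations may also be located at the ends of a pipe. The initial state may be any stationary state for the loads $b_{0,e}$ within the pressure bounds. Let $n^*$ be the minimal total number of stations with which the demands can be served.

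We assume that some nonnegative stationary flow $(q_e)$ delivers the loads $b_{0,e}$. Minimizing over all such flows, we set

$$J_{\rm in}=\min\sum_{e\notin\mathcal E_{\rm out}}L_eq_e^2.$$

For a terminal edge, let $D_{*,e}$ and $J_{*,e}$ be as in Section 2.3.

**Theorem 11.** *Assume that $\kappa L_e>D_{*,e}(b_{0,e})$ for all $e\in\mathcal E_{\rm out}$. Then*

$$J_{\rm in}+\sum_{e\in\mathcal E_{\rm out}}J_{*,e}\le\liminf_{\phi\to\infty}\frac{\Delta n^*}\phi\le\limsup_{\phi\to\infty}\frac{\Delta n^*}\phi\le J_{\rm in}+\frac1\kappa\sum_{e\in\mathcal E_{\rm out}}J_{*,e}.$$

*Proof of Theorem 11.* We begin with the lower bound. An inner edge with initial flow $q_e$ needs at least $\phi L_eq_e^2/\Delta-1$ stations. On a terminal edge the state is a relaxed operation for the stations in its interior, so Theorems 2, 4 and 7 apply.

For the upper bound, we say that a family of demands indexed by $\phi$ has *level* $r$ if it is uniformly bounded and $A_b(r)\to0$. By (1), levels are added and scaled together with the demands. We use Lemma 6 with $\varepsilon=\phi^{-1/2}$ and a fixed $R>1$ on each edge, and we operate every pipe as in Theorem 2.

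On a terminal edge we take the profile $c_*(\kappa y)$. By assumption it equals $b_{0,e}$ near $y=L_e$. The lengths of the buffer and of the segments tend to zero. So for large $\phi$ the second segment from the inlet has capacity $(1+\varepsilon)b_{0,e}$. By Theorem 2 and Lemma 1 (ii), the inflow of this pipe has level $b_{0,e}$.

Let $(q_e)$ attain $J_{\rm in}$. Its support contains no directed cycle, so we can process the nodes against the flow. At each node that is not an inflow node, we add the inflows of the outgoing pipes and divide the sum among the ingoing pipes in proportion to $q_e$.

An inner edge with $q_e>0$ then has a demand of level $q_e$. This demand is covered by the constant profile $q_e$ with an insertion of length $2A_b(q_e)/\delta=o(1)$. Lemma 6 with $b_0=q_e$ gives a placement with at most $(L_eq_e^2+o(1))\phi/\Delta$ stations. As before, the inflow of this pipe has level $q_e$.

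One more station at the end of each inner edge raises the pressure to $p_{\max}$. Edges with $q_e=0$ stay at rest at this pressure. All coupling conditions are then satisfied. □

## 4 Conclusion and Open Problems

For friction-dominated flow without backflow on a single pipe, we have determined the minimal number of compressor stations up to an error of the order of its square root. The locations follow from comparing the excess demand (1) with the usable line pack. For deterministic demand the station density is explicit up to the factor $1/\kappa$. For log-concave random demand it is given, up to the same factor, by a convex problem with a unique solution.

Our uniqueness results concern the densities under linear covering. We do not prove uniqueness for (OPT 3), and the integer problems generally have many solutions. We also do not know whether the order $\sqrt{\mathcal N}$ in (8) is optimal. On networks with short terminal pipes, several consumers share the same line pack, and the corresponding limit problem remains to be found. Finally, our proofs do not cover compressors with bounded operating ranges, backflow, or the inertia terms of the full isothermal Euler equations.
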